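# Curvature-Oblivious Sketching for Generalized Linear Bandits: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass algorithms for generalized linear bandits (GLBs) weight each action by its estimated curvature before compressing it, and this weight can never be revised. We ask how much memory it costs to postpone the weighting, so that one summary of the actions approximates the Hessian at every parameter. If curvature varies by a factor $\bar\kappa$ over the domain, standard arguments pay an overhead of $\bar\kappa$. We show that for the logistic and Poisson models the true overhead is $\sqrt{\bar\kappa}$, up to logarithmic factors. The key is an elliptical potential lemma in which the parameter may change at every round and reweight the whole past. Its constant is independent of the dimension, and it is exactly optimal for the Poisson model. The lemma yields a one-pass sketch of $\widetilde O(d^2\sqrt{\bar\kappa})$ numbers that remains valid for adaptively chosen actions. We also prove that $\Omega(d^2\sqrt{\bar\kappa})$ bits are necessary, even offline, once $d\gtrsim\ln^3\bar\kappa$.

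## 1 Introduction

In a generalized linear bandit (Filippi et al., 2010), an action $x\in\mathbb R^d$ has mean reward $\mu(x^\top\theta_\star)$, where the link $\mu$ is known and $\|\theta_\star\|\le S$. The information in the first $t$ actions is described by the Hessian

$$H_t(\theta)=\lambda I+\sum_{s\le t}\mu'(x_s^\top\theta)\,x_sx_s^\top .$$

Unlike the covariance matrix of a linear bandit, this matrix depends on the parameter.

Existing algorithms handle this dependence in two ways. Full-history methods store all actions and evaluate $H_t$ wherever they need it (Faury et al., 2020; Abeille et al., 2021). One-pass methods fix the weight of each action when it arrives (Zhang et al., 2025; Kim et al., 2026). The resulting matrix can then be compressed by Frequent Directions (FD), as in SGLB (Anonymous, 2027) and in the multinomial method of He et al. (2026).

Anonymous (2027) argue that compression has to follow weighting: offline PCA sees only the actions, so it misses the curvature. They support this with an experiment. Their argument leaves open what a better summary of the actions could achieve. *How large must a sketch be if it is built before the curvature is known?*

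**Table 1:** Summaries of the Hessian for the logistic and Poisson models. Here $m\le d$ is a sketch size for which FD has constant spectral error at $\theta=0$. The notation $\widetilde O$ hides logarithms, including powers of $S=O(1+\ln\bar\kappa)$.

| Summary | Valid for | Distortion | Space |
|---|---|---|---|
| FD | $\theta=0$ | $O(1)$ | $O(md)$ |
| FD | all $\theta$ | $O(\bar\kappa)$ | $O(md)$ |
| Row sampling with the standard bound (2) | all $\theta$ | $O(1)$ | $\widetilde O(\bar\kappa\,md)$ |
| **This work** | all $\theta$ | $O(1)$ | $\widetilde O(\sqrt{\bar\kappa}\,md)$ |
| **Lower bound** ($m=d$) | all $\theta$ | $\Delta$ | $\Omega(\sqrt{\bar\kappa}\,d^2/\Delta)$ |

**Main Results.** Let $\bar\kappa$ be the ratio of the largest to the smallest value of $\mu'$ on $[-S,S]$.

- The elliptical potential, maximized over $\theta$ separately at each round, is at most $\widetilde O(\sqrt{\bar\kappa})$ times the log-determinant at $\theta=0$ (Theorem 1). To our knowledge, the best previous dimension-free factor was $\bar\kappa$.
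- A one-pass sketch with this overhead approximates $H_t(\theta)$ multiplicatively for all $t$ and $\theta$ (Theorem 2).
- No data structure has a smaller overhead, up to logarithms (Theorem 3). In particular, a summary that occupies $\widetilde O(d^2)$ bits has worst-case distortion $\widetilde\Omega(\sqrt{\bar\kappa})$. This gives a formal version of the objection to PCA.

**Technical Contribution.** The usual determinant argument fails because each round uses a different Hessian, so nothing telescopes. We replace all of these Hessians by one randomly reweighted matrix, whose potential does telescope. For the Poisson link, Gaussian exponential weights give the exact constant. Logistic curvature decays on both sides of a hyperplane, and the random weights must suppress both sides at once. We achieve this by selecting actions through a Gaussian *quadratic* form. The analysis reduces to a sharp inequality for symmetric matrices that restrict to a reflection on each of two planes (Lemma 2).

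## 2 Preliminary

### 2.1 Problem Setup

Actions $x_1,\dots,x_T\in\mathbb R^d$ arrive in a stream. We fix $\lambda>0$ and take the dispersion parameter to be one. Vector norms are Euclidean, and $\|x\|_A^2=x^\top Ax$.

**Assumption 1 (Domain).** We have $0<\|x_t\|\le1$ and $\Theta=\{\theta:\|\theta\|\le S\}$, with $S\ge1$.

**Assumption 2 (Link).** Either $\mu(z)=e^z$ (Poisson) or $\mu(z)=1/(1+e^{-z})$ (logistic).

For both links, $\ln\mu'$ is 1-Lipschitz. The curvature ratio is $\bar\kappa=e^{2S}$ for Poisson and $\bar\kappa=\cosh^2(S/2)=\Theta(e^S)$ for logistic.

A *curvature-oblivious sketch* of accuracy $\epsilon$ is a summary of the actions that determines matrices $\widehat H_t(\theta)$ with

$$(1-\epsilon)H_t(\theta)\preceq\widehat H_t(\theta)\preceq(1+\epsilon)H_t(\theta)\qquad\text{for all }\theta\in\Theta. \tag{1}$$

### 2.2 The Unweighted Geometry

Our bounds depend on the stream only through

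$$\Gamma_T=\ln\det\big(H_T(0)/\lambda\big).$$

This is a function of the unweighted spectrum, which is what PCA sees. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_T(0)-\lambda I$. The spectral error bound of FD with $m$ rows (Ghashami et al., 2016) is $\varepsilon_m=\min_{k<m}\sum_{i>k}\lambda_i/(\lambda(m-k))$. Applying $\ln(1+u)\le u$ to the tail gives

$$\Gamma_T\le m\ln\big(1+\mu'(0)T/\lambda\big)+m\varepsilon_m .$$

Thus $\Gamma_T=\widetilde O(m)$ when $\varepsilon_m=O(1)$, and $\Gamma_T=\widetilde O(d)$ always.

## 3 Curvature-Oblivious Sketching

### 3.1 The Worst-Case Curvature Bottleneck

An action matters for (1) if it has large leverage at some parameter. We therefore define

$$\sigma_t=\max_{\theta\in\Theta}\ \mu'(x_t^\top\theta)\,\|x_t\|^2_{H_t(\theta)^{-1}} .$$

This is an online form of sensitivity (Langberg & Schulman, 2010), and $\sum_t\sigma_t$ governs the size of an importance sample. The usual approach in GLBs bounds the current weight from above and all past weights from below. Together with the elliptical potential lemma (Lemma 5), it gives

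$$\sum_{t\le T}\sigma_t\le\bar\kappa\,\Gamma_T. \tag{2}$$

A single round can have such extreme weights. Our main result shows that a whole stream cannot.

**Theorem 1 (Uniform Elliptical Potential).** *Under Assumptions 1–2, every stream satisfies*

$$\sum_{t\le T}\sigma_t\le\Lambda\,\Gamma_T,\qquad 
\Lambda=\begin{cases}e^S&\text{(Poisson)},\\ CS^3e^{S/2}&\text{(logistic)},\end{cases}$$

*where $C$ is a universal constant.*

The proof is in Appendix A. The Poisson constant equals $\sqrt{\bar\kappa}$ and cannot be reduced, as a single unit vector with $\lambda\to\infty$ shows. Theorem 3 below shows that the square root is necessary for both links at fixed $\lambda$.

### 3.2 Proposed Method

We combine Theorem 1 with online row sampling (Cohen et al., 2016). The sketch stores raw actions and applies the curvature when it is queried.

> **Algorithm 1: Curvature-Oblivious Sketch**
>
> **Input:** $S$, $\lambda$, and an oversampling factor $c$. Start with $\mathcal B_0=\emptyset$.
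>
> **Query:** $\widehat H_t(\theta)=\lambda I+\sum_{s\in\mathcal B_t}p_s^{-1}\mu'(x_s^\top\theta)x_sx_s^\top$.
>
> For $t=1,\dots,T$:
> 1. Compute a number $q_t\in[\widehat\sigma_t,16\widehat\sigma_t]$, where $\widehat\sigma_t=\max_{\theta\in\Theta}\mu'(x_t^\top\theta)\|x_t\|^2_{\widehat H_{t-1}(\theta)^{-1}}$.
> 2. Set $p_t=\min\{1,cq_t\}$.
> 3. With probability $p_t$, store $(x_t,p_t)$ and set $\mathcal B_t=\mathcal B_{t-1}\cup\{t\}$. Otherwise set $\mathcal B_t=\mathcal B_{t-1}$.

**Computing the Score.** Consider all vectors reachable from $0$ by at most $S^2$ projected steps $v\leftarrow\Pi_\Theta(v\pm x)$, where $x$ is $x_t$ or a stored action. If $|x^\top(\theta-v)|>1$, one such step reduces $\|v-\theta\|^2$ by more than one. Hence every $\theta\in\Theta$ has a candidate that agrees with it to within one on all these actions. The best candidate therefore has score in $[e^{-2}\widehat\sigma_t,\widehat\sigma_t]$. Multiplying this score by $e^2$ and rounding up to a power of two gives a valid $q_t$.

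**Overall Complexity.** With $N$ stored actions, the sketch occupies $O(Nd)$ numbers. Logarithmic precision suffices, because rounding errors in the input are absorbed by $\lambda I$. An update enumerates at most $(2N+3)^{S^2}$ candidates, one at a time. Its running time is polynomial for fixed $S$ and quasi-polynomial in $\bar\kappa$. Our optimality claims concern memory only.

## 4 Analysis and Discussion

### 4.1 Space Analysis

**Theorem 2 (Guarantee of Algorithm 1).** *Suppose Assumptions 1–2 hold and $\epsilon,\delta\in(0,1/2]$. Each action may depend on all earlier choices of the algorithm. For a suitable $c=O\big(S^4\epsilon^{-6}\ln^2(ST/(\epsilon\delta))\big)$, with probability at least $1-\delta$, guarantee (1) holds for all $t\le T$, and*

$$|\mathcal B_T|\le128\,c\,\Lambda\,\Gamma_T+\ln(2/\delta).$$

At constant accuracy, this is $\widetilde O(m\sqrt{\bar\kappa})$ rows whenever $\varepsilon_m=O(1)$, whatever the ambient dimension.

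The lower bound holds for every self-concordant link. Define

$$\kappa_\circ=\max_{|a|+|b|\le S}\frac{\mu'(a+b)}{\mu'(a)} .$$

For Poisson, $\kappa_\circ=e^S$. For logistic, the choice $b=-a=S/2$ gives $\kappa_\circ\ge e^{S/2}/4$.

**Theorem 3 (Memory Lower Bound).** *There is a universal $c_1\in(0,1)$ with the following property. Suppose $\mu'>0$, $|\mu''|\le R\mu'$, $RS\ge1$, $d\ge20(RS)^3$ and $1\le\Delta\le c_1\kappa_\circ$. Then there is a family of streams of a common length $T$ such that:*

*(i) Suppose a possibly randomized summary returns, for each stream and each fixed $\theta\in\Theta$, a matrix with $H_T(\theta)\preceq\widehat H\preceq\Delta H_T(\theta)$ with probability at least $2/3$. Then it uses $\Omega(d^2\kappa_\circ/\Delta)$ bits, even if it is computed offline.*

*(ii) For $\Delta=1$, every stream in the family has $\sum_t\sigma_t=\Omega(d\kappa_\circ)$. Under Assumption 2, with $R=1$ and $\lambda\ge1$, it also has $\Gamma_T=O(dS)$.*

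The proofs are in Appendices B and C. For our two links, with $S$ large and $d\ge20S^3$, these theorems show that the optimal memory at constant accuracy is $\widetilde\Theta(d^2\sqrt{\bar\kappa})$.

### 4.2 Discussion

**Comparison with Offline Reduction.** Theorem 1 also gives an experimental design that needs no rewards. Given a finite action set $\mathcal X$, choose each $x_t\in\mathcal X$ to maximize $\max_\theta\mu'(x^\top\theta)\|x\|^2_{H_{t-1}(\theta)^{-1}}$. The maxima $M_t$ are nonincreasing, and $\sigma_t=M_t/(1+M_t)$ by the Sherman–Morrison formula. So once $T\ge2\Lambda\Gamma_T$,

$$\max_{x\in\mathcal X}\max_{\theta\in\Theta}\ \mu'(x^\top\theta)\|x\|^2_{H_T(\theta)^{-1}}\le\frac{2\Lambda\Gamma_T}{T}=\widetilde O\Big(\frac{d\sqrt{\bar\kappa}}{T}\Big).$$

This is a version of the bound of Kiefer & Wolfowitz (1960) that holds for all parameters at once.

**Comparison with Coresets.** Coresets for logistic regression preserve a scalar loss (Munteanu et al., 2018; Alishahi et al., 2026). The Poisson Hessian is an unnormalized attention sum with values $xx^\top$. Attention coresets (Kochetkova et al., 2025; Liberty et al., 2026) approximate such sums with additive error after normalization, and the scale $e^{S+o(S)}$ appears in the latter work. Guarantee (1) is multiplicative in every direction, including directions of very small mass. An exploration bonus needs this because it inverts the Hessian.

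**Comparison with Earlier Techniques.** Our Poisson weights are the positive random features of Choromanski et al. (2021), used here to dominate leverage scores. The logistic weights adapt the Gaussian threshold rounding of Karger et al. (1998). Nearly orthogonal actions with a common offset appear in lower bounds for logistic bandits (Dong et al., 2019). The ratio $\mu'(0)/\mu'(-S/2)$ also enters the eluder dimension lower bound of Bakhtiari et al. (2025). Our construction attaches an independent subspace to each such action. Importance sampling on adaptive streams was studied by Braverman et al. (2021); we prove the version we need but do not claim it as a contribution.

## 5 Conclusion

For the logistic and Poisson models, building the sketch before the curvature is known costs a factor $\widetilde\Theta(\sqrt{\bar\kappa})$ in memory. We have not optimized the powers of $S$ and $1/\epsilon$, so the gain for the logistic model is asymptotic in $S$. Two questions remain open: whether this memory can be achieved with update time polynomial in $\bar\kappa$, and whether $\kappa_\circ$ is the correct overhead for other links.

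## A Proof of Theorem 1

### A.1 Main Proof

**Roadmap.** Fix the stream, let $\theta_t$ attain $\sigma_t$, and put $w_{ts}=\mu'(x_s^\top\theta_t)/\mu'(0)$. By Lemma 1, it suffices to construct nonnegative random variables $a_t,b_t$ such that, for all $s\le t$,

$$\mathbb Eb_t=1,\qquad\mathbb Ea_t\le1,\qquad\mathbb E[a_tb_s]\le w_{ts},\qquad\big(\mathbb E\sqrt{a_tb_t}\big)^2\ge w_{tt}/\Lambda. \tag{3}$$

**Poisson Link.** Let $g\sim\mathcal N(0,I_d)$, $\phi_s=\sqrt S\,x_s$ and $\psi_t=\theta_t/\sqrt S$. Set

$$b_s=\exp\big(g^\top\phi_s-\|\phi_s\|^2/2\big),\qquad a_t=\exp\big(g^\top\psi_t-\|\psi_t\|^2/2\big).$$

The Gaussian moment generating function gives $\mathbb Ea_t=\mathbb Eb_s=1$ and $\mathbb E[a_tb_s]=e^{\psi_t^\top\phi_s}=w_{ts}$. It also gives

$$\big(\mathbb E\sqrt{a_tb_t}\big)^2=e^{-\|\psi_t-\phi_t\|^2/4}=w_{tt}\,e^{-\|\psi_t+\phi_t\|^2/4}\ge w_{tt}\,e^{-S},$$

because $\|\psi_t\|,\|\phi_t\|\le\sqrt S$. Thus (3) holds with $\Lambda=e^S$.

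**Logistic Link: Reduction to Orthonormal Pairs.** Work in $\mathbb R^{d+2}$ and let $\bar x_t=(x_t,\sqrt{1-\|x_t\|^2},0)$ and $u_t=x_t^\top\theta_t$. The vector $(\theta_t,0,0)-u_t\bar x_t$ is orthogonal to $\bar x_t$ and has norm at most $S$. Change its last coordinate so that its norm is exactly $S$, and call the result $Sn_t$.

The pair $(\bar x_t,n_t)$ is orthonormal. With $\rho_{ts}=n_t^\top\bar x_s$, we have

$$|x_s^\top\theta_t|=|S\rho_{ts}+u_t\,\bar x_t^\top\bar x_s|\le S|\rho_{ts}|+|u_t|.$$

The function $\mu'$ is even and decreasing in $|z|$, and its logarithm is 1-Lipschitz. Therefore

$$w_{tt}\le1\qquad\text{and}\qquad w_{ts}\ge w_{tt}\,e^{-S|\rho_{ts}|}. \tag{4}$$

**Logistic Link: Selection by a Quadratic Form.** Let $G$ be a standard Gaussian vector in the space of symmetric $(d+2)\times(d+2)$ matrices, with the Frobenius inner product. Put $X_t=[\bar x_t,n_t]$, $J=\mathrm{diag}(1,-1)$, $h=\sqrt S/2$ and $\zeta=1/(4S)$. Define the events

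$$\mathcal E_t=\big\{\|X_t^\top GX_t-hJ\|_F\le h\zeta\big\}.$$

The matrix $X_t^\top GX_t$ is standard Gaussian in the three-dimensional space of symmetric $2\times2$ matrices. So $p=\Pr(\mathcal E_t)$ does not depend on $t$. The ball defining $\mathcal E_t$ has radius $1/(8\sqrt S)$, and the density on it is at least $(2\pi)^{-3/2}e^{-h^2(\sqrt2+\zeta)^2/2}$. Hence

$$p=\Omega\big(S^{-3/2}e^{-S/4}\big).$$

On $\mathcal E_t\cap\mathcal E_s$, Lemma 3 applied to $G/h$ gives

$$\tfrac12\|G\|_F^2\ge\tfrac S8\big(8|\rho_{ts}|-48\zeta\big)=S|\rho_{ts}|-\tfrac32 .$$

This intersection is a closed convex set of matrices, so Lemma 6 yields

$$\Pr(\mathcal E_t\cap\mathcal E_s)\le e^{3/2}e^{-S|\rho_{ts}|}. \tag{5}$$

**Combining the Bounds.** Set $b_s=\mathbf 1_{\mathcal E_s}/p$ and $a_t=e^{-3/2}p\,w_{tt}\mathbf 1_{\mathcal E_t}$. The first three conditions of (3) follow from (4) and (5). Finally, $(\mathbb E\sqrt{a_tb_t})^2=e^{-3/2}p^2w_{tt}$. So (3) holds with $\Lambda=e^{3/2}/p^2=O(S^3e^{S/2})$. ∎

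### A.2 Supporting Lemmas

**Lemma 1 (Random Reweighting).** *If (3) holds, then $\sum_t\sigma_t\le\Lambda\Gamma_T$.*

*Proof.* Let $y_s=\sqrt{\mu'(0)}\,x_s$, and define

$$A_t=\lambda I+\sum_{s\le t}b_sy_sy_s^\top,\qquad\tau_t=b_t\|y_t\|^2_{A_t^{-1}}.$$

By (3), $\mathbb EA_T=H_T(0)$ and $\mathbb E[a_tA_t]\preceq H_t(\theta_t)$.

For any fixed $v$, we have $\sqrt{a_tb_t}\,|v^\top y_t|\le\sqrt{\tau_t}\sqrt{a_tv^\top A_tv}$. Taking expectations and applying Cauchy–Schwarz,

$$\frac{w_{tt}}{\Lambda}(v^\top y_t)^2\le\mathbb E[\tau_t]\;v^\top H_t(\theta_t)v .$$

The choice $v=H_t(\theta_t)^{-1}y_t$ gives $\sigma_t\le\Lambda\,\mathbb E\tau_t$. By Lemma 5 and the concavity of $\ln\det$,

$$\sum_t\mathbb E\tau_t\le\mathbb E\ln\det(A_T/\lambda)\le\Gamma_T .\qquad∎$$

**Lemma 2 (Two Reflections).** *Let $X=[x,n]$ and $X'=[x',n']$ each have orthonormal columns. If $F$ is symmetric and $X^\top FX=X'^\top FX'=J$, then $\rho=n^\top x'$ satisfies*

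$$\|F\|_F^2\ge2+8\rho^2\ge8|\rho|.$$

*Proof.* The second inequality is $2(1-2|\rho|)^2\ge0$. We prove the first in three steps.

*Step 1: coordinates.* We may assume that $\|X^\top X'\|_2<1$. To see this, take $r\in(0,1)$ and replace each of the four vectors $v$ by $rv+\sqrt{1-r^2}\,o_v$, where the $o_v$ are four new orthonormal directions. Replace $F$ by $F/r^2$, extended by zero. The hypotheses persist, and the general case follows as $r\to1$.

By the singular value decomposition, the two planes have orthonormal bases $(e_1,e_2)$ and $(f_1,f_2)$ with $e_k^\top f_l=r_k\mathbf 1\{k=l\}$ and $0\le r_k<1$. Write

$$n=\cos\psi\,e_1+\sin\psi\,e_2,\qquad x'=\cos\psi'f_1+\sin\psi'f_2 .$$

In these bases, $F$ restricts to the two planes as

$$-\begin{pmatrix}\cos2\psi&\sin2\psi\\ \sin2\psi&-\cos2\psi\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\cos2\psi'&\sin2\psi'\\ \sin2\psi'&-\cos2\psi'\end{pmatrix}.$$

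Put $\alpha=\cos(\psi-\psi')$ and $\beta=\cos(\psi+\psi')$, so that $2\rho=r_1(\alpha+\beta)+r_2(\alpha-\beta)$. We abbreviate

$$P=\alpha^2,\quad Q=\beta^2,\quad\bar P=1-P,\quad\bar Q=1-Q,\quad y=\alpha\beta,\quad D=r_1^2,\quad E=r_2^2.$$

*Step 2: Bessel's inequality.* Let $U_1=e_1e_1^\top$, $U_2=e_2e_2^\top$ and $U_3=(e_1e_2^\top+e_2e_1^\top)/\sqrt2$. Define $V_1,V_2,V_3$ in the same way from $f_1,f_2$. The six matrices $V_k\pm U_k$ are pairwise orthogonal. Their squared norms are $2(1\pm t_k)$, where $(t_1,t_2,t_3)=(D,E,r_1r_2)$.

The sum-to-product formulas give

$$\langle F,V_k-U_k\rangle^2=4PQ,\qquad\langle F,V_k+U_k\rangle^2=4\bar P\bar Q\qquad(k=1,2),$$

$$\langle F,V_3-U_3\rangle^2=8P\bar Q,\qquad\langle F,V_3+U_3\rangle^2=8\bar PQ .$$

By Bessel's inequality,

$$\frac{\|F\|_F^2}{2}\ge PQ\Big(\frac1{1-D}+\frac1{1-E}\Big)+\bar P\bar Q\Big(\frac1{1+D}+\frac1{1+E}\Big)+\frac{2P\bar Q}{1-t_3}+\frac{2\bar PQ}{1+t_3}.$$

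*Step 3: a sum of squares.* Expand each fraction by the identity $\frac1{1\mp t}=1\pm t+\frac{t^2}{1\mp t}$. The constant terms add up to $2$. The linear terms add up to

$$(D+E)(P+Q-1)+2t_3(P-Q)=4\rho^2-(D+E)-2y(D-E).$$

Each of $\frac{D^2}{1+D}+\frac{E^2}{1+E}$, $\frac{2t_3^2}{1-t_3}$ and $\frac{2t_3^2}{1+t_3}$ is at least $DE$. Their coefficients $\bar P\bar Q$, $P\bar Q$ and $\bar PQ$ add up to $1-y^2$. Hence, with $W=(1-D)(1-E)>0$,

$$\begin{aligned}
\frac{\|F\|_F^2}{2}-1-4\rho^2&\ge W-2y(D-E)+y^2\Big(\frac{D^2}{1-D}+\frac{E^2}{1-E}-DE\Big)\\
&=\frac{\big(W-y(D-E)\big)^2+y^2DE(1-DE)}{W}\ \ge\ 0 .\qquad∎
\end{aligned}$$

Both inequalities of Lemma 2 are tight at $\rho=1/2$. For orthonormal $o_0,o_1,o_2$, take $x,n=(o_0\pm o_1)/\sqrt2$ and $x',n'=(o_0\pm o_2)/\sqrt2$, with $F=o_0(o_1+o_2)^\top+(o_1+o_2)o_0^\top$.

**Lemma 3 (Approximate Reflections).** *In Lemma 2, suppose only that $X^\top FX$ and $X'^\top FX'$ are within $\zeta\le1/4$ of $J$ in Frobenius norm. Then $\|F\|_F^2\ge8|\rho|-48\zeta$.*

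*Proof.* The eigenvalues of $X^\top FX$ are within $\zeta$ of $1$ and $-1$. Let $(\cos\varphi,\sin\varphi)$ be its top eigenvector, with $\cos\varphi\ge0$. The second row of the eigenvalue equation gives $|\sin\varphi|\le\zeta/(2-\zeta)$. So rotating $X$ to diagonalize this matrix moves each column by at most $\sqrt2|\sin\varphi|\le\zeta$. Do the same for $X'$. The new inner product $\rho_1$ satisfies $|\rho_1|\ge|\rho|-2\zeta$.

Next, replace each of the four vectors $v$ by $r_vv+\sqrt{1-r_v^2}\,o_v$, with new orthonormal directions $o_v$ and

$$r_v^2=\frac{1-\zeta}{|v^\top Fv|}\in\Big[\frac{1-\zeta}{1+\zeta},1\Big].$$

The matrix $F/(1-\zeta)$, extended by zero, now satisfies the hypotheses of Lemma 2 exactly. Thus

$$\|F\|_F^2\ge8\,\frac{(1-\zeta)^3}{1+\zeta}\,|\rho_1|\ge8(1-4\zeta)|\rho_1|\ge8|\rho|-48\zeta .\qquad∎$$

## B Proof of Theorem 2

### B.1 Main Proof

**Roadmap.** We cover $\Theta$ by finitely many predictable weight sequences, using the expert construction of Ben-David et al. (2009). We apply Lemma 4 to each sequence and then count the stored rows with Theorem 1. Let $\alpha=\epsilon/5$, and let $\xi_t$ indicate that $x_t$ is stored.

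**A Predictable Cover.** An *expert* consists of at most $S^2/\alpha^2$ marked rounds, each with a sign and a value in $\alpha\mathbb Z\cap[-S,S]$. It maintains a vector $v$, initially zero. In an unmarked round it outputs $z_t=x_t^\top v$. In a marked round it outputs the prescribed value and updates $v\leftarrow v\pm\alpha x_t$. There are at most $M=(7TS/\alpha)^{S^2/\alpha^2}$ experts.

For every stream and every $\theta\in\Theta$, some expert satisfies $|z_t-x_t^\top\theta|\le\alpha$ for all $t$. To find it, mark the rounds with $|x_t^\top(\theta-v)|>\alpha$, and prescribe the nearest grid value and the sign of the error. Each marked round reduces $\|v-\theta\|^2$ by at least $\alpha^2$, so there are at most $S^2/\alpha^2$ of them.

**Accuracy.** Set $\ell=\alpha^{-1}\ln(8TM/\delta)$ and $c=4\ell^2$. For each expert, apply Lemma 4 with $a_t=\sqrt{\mu'(z_t)}\,x_t$ and $\delta'=\delta/(2M)$. With probability at least $1-\delta/2$, its conclusion holds for all experts. We work on this event.

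Fix $\theta$ and its expert, and let $\widehat A_t=\lambda I+\sum_{s\le t}(\xi_s/p_s)a_sa_s^\top$. Since $\ln\mu'$ is 1-Lipschitz, $A_t$ and $\widehat A_t$ are within factors $e^{\pm\alpha}$ of $H_t(\theta)$ and $\widehat H_t(\theta)$, respectively.

We claim that every round is good in the sense of Lemma 4. If all rounds before $t$ are good, then $\widehat A_{t-1}\preceq(1+\alpha)A_{t-1}\preceq(1+\alpha)A_t$. Hence

$$\widehat\sigma_t\ge e^{-2\alpha}(1+\alpha)^{-1}\tau_t\ge\tau_t/2,$$

so round $t$ is good as well. By induction, $(1-\alpha)A_t\preceq\widehat A_t\preceq(1+\alpha)A_t$ for all $t$. This gives (1), because $e^{2\alpha}(1+\alpha)\le1+\epsilon$ and $e^{-2\alpha}(1-\alpha)\ge1-\epsilon$.

**Size.** By (1) and the Sherman–Morrison formula, $\widehat\sigma_t\le2\sigma_t/(1-\sigma_t)$. Considering the cases $\sigma_t\le1/2$ and $\sigma_t>1/2$ gives $p_t\le64c\,\sigma_t$.

The process $\exp\sum_{s\le t}(\xi_s-2p_s)$ is a supermartingale. So with probability at least $1-\delta/2$, we have $|\mathcal B_T|\le2\sum_tp_t+\ln(2/\delta)$. Theorem 1 holds for every realized stream, which completes the proof. ∎

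### B.2 Supporting Lemma

**Lemma 4 (Adaptive Row Sampling).** *Let $a_t\ne0$ and $p_t\in(0,1]$ be determined before $\xi_t\sim\mathrm{Bernoulli}(p_t)$ is drawn. Put $A_t=\lambda I+\sum_{s\le t}a_sa_s^\top$ and $\tau_t=\|a_t\|^2_{A_t^{-1}}$. For $\alpha,\delta'\in(0,1)$, let $\ell=\alpha^{-1}\ln(4T/\delta')$.*

*Call round $t$ good if $p_t\ge\min\{1,2\ell^2\tau_t\}$. Set $\chi_t=\xi_t/p_t-1$ in good rounds and $\chi_t=0$ otherwise. Then, with probability at least $1-\delta'$,*

$$-\alpha A_t\preceq\sum_{s\le t}\chi_sa_sa_s^\top\preceq\alpha A_t\qquad\text{for all }t\le T.$$

*Proof.* Let $L_0=\lambda^{-1/2}I$ and $L_t=KL_{t-1}$, where $K=(L_{t-1}A_tL_{t-1}^\top)^{-1/2}$. Then $L_tA_tL_t^\top=I$. With $u=L_ta_t$, we have $\|u\|^2=\tau_t$ and $K^2=I-uu^\top$. The normalized error $Y_t=L_t(\sum_{s\le t}\chi_sa_sa_s^\top)L_t^\top$ satisfies

$$Y_t=Z+\chi_tuu^\top,\qquad Z=KY_{t-1}K .$$

Let $f(y)=\cosh(\ell y)-1$, and let $\mathbb E_t$ average over $\xi_t$. We show that

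$$\mathbb E_t\operatorname{tr}f(Y_t)\le\operatorname{tr}f(Y_{t-1})+\tfrac14. \tag{6}$$

If round $t$ is not good, or if $p_t=1$, then $\chi_t=0$. In that case (6) holds because the contraction $K$ cannot increase singular values.

Otherwise $\tau_t/p_t\le1/(2\ell^2)$, so $\tau_t\le1/2$ and $\ell|\chi_t|\tau_t\le1$. From $e^y\le1+y+y^2$ for $|y|\le1$, together with $\mathbb E_t\chi_t=0$ and $\mathbb E_t\chi_t^2\le1/p_t$, we get $\mathbb E_te^{\pm\ell\chi_tuu^\top}\preceq I+uu^\top/2$. The Golden–Thompson inequality (Lemma 7) then gives

$$\mathbb E_t\operatorname{tr}f(Y_t)\le\operatorname{tr}f(Z)+\tfrac12u^\top f(Z)u+\tfrac14. \tag{7}$$

Write $K^{-1}=I+\gamma\hat u\hat u^\top$, where $\hat u=u/\|u\|$ and $\gamma=(1-\tau_t)^{-1/2}-1\in[\tau_t/2,1]$. Let $\nu$ be the spectral measure of $Z$ at $\hat u$. Applying Klein's inequality (Lemma 7) to $Y_{t-1}=K^{-1}ZK^{-1}$,

$$\operatorname{tr}f(Y_{t-1})-\operatorname{tr}f(Z)\ge2\gamma\int yf'(y)\,d\nu+\gamma^2\int y\,d\nu\int f'(y)\,d\nu .$$

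Since $|f'(y)|$ increases with $|y|$, Chebyshev's association inequality gives $\int|y|\,d\nu\int|f'|\,d\nu\le\int yf'\,d\nu$. Also $yf'(y)\ge f(y)\ge0$. So the right-hand side is at least $\gamma\int f\,d\nu\ge\frac12u^\top f(Z)u$. Together with (7), this proves (6).

Thus $\operatorname{tr}f(Y_t)+(T-t)/4$ is a nonnegative supermartingale that starts at $T/4$. By Ville's maximal inequality, the probability that $\|Y_t\|_2>\alpha$ for some $t\le T$ is at most $T/(4f(\alpha))\le\delta'$. ∎

## C Proof of Theorem 3

**Roadmap.** We build about $\kappa_\circ/\Delta$ groups of actions, each of which dominates the Hessian at its own parameter. Each group encodes a subspace carrying $\Omega(d^2)$ bits.

**Isolating a Group.** Take $c_0$ from Lemma 8 and set

$$c_1=\frac{c_0^2}{2e^3},\qquad\eta=\frac{c_0^2}{\Delta},\qquad n=\Big\lfloor\frac{c_1\kappa_\circ}{\Delta}\Big\rfloor\ge1 .$$

Since $\ln\mu'$ is $R$-Lipschitz, $n\le\kappa_\circ\le e^{RS}$. Let $k=\lceil5(RS)^3\rceil$. By Hoeffding's inequality and a union bound over normalized random sign vectors, there are unit vectors $u_1,\dots,u_n\in\mathbb R^k$ with $|u_i^\top u_j|\le1/(RS)$ for $i\ne j$.

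Let $(a,b)$ attain $\kappa_\circ$, and put $\omega=|a|/(|a|+|b|)$. This is well defined because $\kappa_\circ>1$. Define

$$v_j=\big(\sqrt\omega,\ \sqrt{1-\omega}\,u_j\big),\qquad\theta_i=(|a|+|b|)\big(\operatorname{sgn}(a)\sqrt\omega,\ \operatorname{sgn}(b)\sqrt{1-\omega}\,u_i\big).$$

Then $\|v_j\|=1$, $\|\theta_i\|\le S$ and $\theta_i^\top v_j=a+b\,u_i^\top u_j$.

**Encoding Subspaces.** Let $r=\lfloor d/4\rfloor\ge5$, so that $1+k+2r\le d$, and let $\gamma=1/(RS)$. Choose projectors $P_1,\dots,P_n$ on $\mathbb R^{2r}$ from the family of Lemma 8. Group $j$ consists of the $r$ unit vectors

$$\big(\sqrt{1-\gamma}\,v_j,\ \sqrt\gamma\,y\big),$$

where $y$ ranges over an orthonormal basis of the range of $P_j$. Pad all actions and parameters with zeros to dimension $d$.

At $\theta_i$, the linear predictor of group $i$ is within $1/R$ of $a+b$. The predictor of every other group is within $2/R$ of $a$. So group $i$ has a weight $w\ge\mu'(a+b)/e$ that does not depend on $i$, while every other group has weight at most $e^2\mu'(a)\le e^3w/\kappa_\circ$.

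Repeat each action $n_0=\lceil2\lambda/(\eta\gamma w)\rceil$ times, so that $T=nrn_0$. Let $Q_i$ be the block of $H_T(\theta_i)$ on the $2r$ encoding coordinates, divided by $n_0\gamma w$. The regularizer contributes at most $\eta I/2$ to $Q_i$, and so do all the other groups together. Therefore

$$P_i\preceq Q_i\preceq P_i+\eta I. \tag{8}$$

**Proof of (i).** By (8), a correct answer at $\theta_i$ has a normalized block $\widehat Q$ with

$$P_i\preceq\widehat Q\preceq\Delta P_i+c_0^2I .$$

If a projector $P'$ in the family satisfies the same bounds, then $\|P_i(I-P')\|_2\le c_0$ and $\|P'(I-P_i)\|_2\le c_0$. The larger of these two norms equals $\|P_i-P'\|_2$, so $P'=P_i$. A correct answer thus identifies $P_i$.

Draw the $P_i$ independently and uniformly from the family. By Fano's inequality, the summary, given any public randomness, carries at least $\frac23r^2-1\ge r^2/2$ bits of information about each $P_i$. By independence, it carries at least $nr^2/2=\Omega(d^2\kappa_\circ/\Delta)$ bits in total.

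**Proof of (ii).** Let $x_t$ belong to group $i$ with encoding vector $y$, and put $v=(0,y)$. By (8),

$$\sigma_t\ge w\|x_t\|^2_{H_T(\theta_i)^{-1}}\ge\frac{w\,(v^\top x_t)^2}{v^\top H_T(\theta_i)v}\ge\frac1{n_0(1+\eta)} .$$

Summing over $t$ gives $\sum_t\sigma_t\ge nr/2=\Omega(d\kappa_\circ)$. Finally, $\Gamma_T\le d\ln(1+\mu'(0)T/(d\lambda))$. Under Assumption 2 with $R=1$ and $\lambda\ge1$, we have $T/(d\lambda)=e^{O(S)}$, so $\Gamma_T=O(dS)$. ∎

## D Standard Lemmas

**Lemma 5 (Elliptical Potential; cf. Abbasi-Yadkori et al., 2011).** *If $A_t=\lambda I+\sum_{s\le t}a_sa_s^\top$, then $\sum_{t\le T}\|a_t\|^2_{A_t^{-1}}\le\ln\det(A_T/\lambda)$.* This follows from $\det A_{t-1}/\det A_t=1-\|a_t\|^2_{A_t^{-1}}$.

**Lemma 6 (Gaussian Measure of Convex Sets).** *A closed convex set at distance $r$ from the origin has standard Gaussian measure at most $e^{-r^2/2}$.* Indeed, for $r>0$ it lies in a halfspace at distance $r$.

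**Lemma 7 (Golden–Thompson and Klein).** *For symmetric $Y$ and $Z$, we have $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$. For convex differentiable $f$, we have $\operatorname{tr}f(Y)\ge\operatorname{tr}f(Z)+\operatorname{tr}\big(f'(Z)(Y-Z)\big)$.*

**Lemma 8 (Packing of Subspaces; Szarek, 1982).** *There is a universal $c_0\in(0,1)$ such that, for every $r\ge1$, there are $2^{r^2}$ orthogonal projectors of rank $r$ on $\mathbb R^{2r}$ whose pairwise distances in operator norm exceed $c_0$.*
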